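\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\I}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\oX}{\overline X}
\newcommand{\oS}{\overline S}
\newcommand{\oPhi}{\overline\Phi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Poisson form of Bikelis' inequality and asymptotically exact constants in non-uniform estimates in the CLT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bikelis' inequality bounds the error of the normal approximation at a point $x$ by a linear functional of the Lindeberg fraction. We ask how small such a functional can be. For independent centred summands with finite variances and $|x|\ge1$, we show that Bikelis' linear kernel can be replaced by an interpolated difference between a Poisson tail and the normal tail. The best constant in the new inequality is bounded and tends to $1$ as $|x|\to\infty$. In this limit the kernel cannot be lowered at the summand sizes for which $|x|$ is an atom of the corresponding Poisson law. We also describe all non-decreasing functions of the normalized summands for which Petrov's inequality holds. Finally, we prove that the best constant in Osipov's non-uniform inequality with moments of order $r$ is asymptotically equal to $\max_{k\in\N}k^r/(e\,k!)$ as $r\to\infty$.
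\end{abstract}

\section{Introduction}

Consider independent random variables (r.v.'s) $X_1,\ldots,X_n$ with zero means and finite variances $\sigma_j^2$, not all equal to zero. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\oPhi:=1-\Phi$, and put
$$
S_n:=\sum_{j=1}^nX_j,\qquad B_n^2:=\sum_{j=1}^n\sigma_j^2,\qquad \Delta_n(x):=|\Prob(S_n<xB_n)-\Phi(x)|.
$$
Let $U$ be a r.v. whose law is defined by
$$
\E f(U)=\frac1{B_n^2}\sum_{j=1}^n\E X_j^2f(X_j/B_n)
$$
for all Borel functions $f\ge0$. The Lindeberg and Lyapounov fractions are then
$$
L_n(z)=\Prob(|U|>z),\quad z>0,\qquad L_{r,n}=\E|U|^{r-2},\quad r>2.
$$

In 1965 Nagaev~\cite{Nagaev} bounded $(1+|x|^3)\Delta_n(x)$ by a multiple of $L_{3,n}$ for identically distributed (i.i.d.) summands. In 1966 Bikelis~\cite{Bikelis} showed, without further assumptions, that
\begin{equation}\label{Bik}
\Delta_n(x)\le\frac A{(1+|x|)^3}\int_0^{1+|x|}L_n(z)\,dz=A\,\frac{\E\min\{|U|,1+|x|\}}{(1+|x|)^3},\qquad x\in\R,
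\end{equation}
with an absolute constant $A$. Another proof is due to Chen and Shao~\cite{ChenShao}. In 1979 Petrov~\cite{Petrov} derived from~\eqref{Bik} the inequality
\begin{equation}\label{Pet}
\Delta_n(x)\le A\,\frac{\E g(|U|)}{(1+|x|)^2g(1+|x|)},\qquad x\in\R,
\end{equation}
for every $g$ in the class $\mathcal G$ of positive functions on $(0,\infty)$ such that $g(u)$ and $u/g(u)$ are non-decreasing. We apply $g$ to the normalized summands. Within $\mathcal G$ this changes nothing, since the class is invariant under dilations.

Korolev and Popov~\cite{KorolevPopov} obtained $A\le47.65$, and the value $29.62$ for $|x|\ge10$. Shevtsova~\cite{Shevtsova}, developing a two-point example of Pinelis~\cite{Pinelis2013}, proved that $A>1.6153$. She also pointed out that Bikelis' function $\min\{u,1+|x|\}$ is extremal in $\mathcal G$, so that \eqref{Bik} and~\eqref{Pet} are equivalent. Her paper surveys the work on the constants. This includes Chistyakov's theorem~\cite{Chistyakov} that the constant in Nagaev's inequality becomes $1$ if first $L_{3,n}\to0$ and then $|x|\to\infty$.

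The extremal property of Bikelis' function leads to the question of what happens outside $\mathcal G$. Call a non-decreasing function $G\colon(0,\infty)\to[0,\infty]$ a \emph{kernel at the point $x$} if
\begin{equation}\label{kernel}
\Delta_n(x)\le\E G(|U|)
\end{equation}
for all $n$ and all summands. For continuous $G$ with $G(0+)=0$, the right-hand side is the linear functional $\int_0^\infty L_n(z)\,dG(z)$. How small can a kernel be? And for which non-decreasing $g$ does~\eqref{Pet} hold? We have not found these questions in the literature.

Several known results show that there is room for improvement. Osipov~\cite{Osipov} (1967, i.i.d. case) and Pipiras~\cite{Pipiras} (1970) proved that for $r\ge3$
\begin{equation}\label{Osi}
\Delta_n(x)\le C_r\,\frac{L_{3,n}+L_{r,n}}{(1+|x|)^r},\qquad x\in\R.
\end{equation}
The closest result to ours is that of Pinelis~\cite{Pinelis2011} (2011), which extends an estimate of Chen and Shao. For summands truncated from above at a fixed level, it bounds the error by $Ce^{-cx}\,\E\min\{|U|,1\}$, where $c>0$ is arbitrary and $C$ depends on $c$ and on the level. The large summands are estimated separately. For the tail probability itself, Poisson-type bounds are classical when the summands are bounded from above or truncated: see Bennett~\cite{Bennett}, Fuk and Nagaev~\cite{FukNagaev}, Bentkus~\cite{Bentkus} and Pinelis~\cite{Pinelis2009}. Talagrand~\cite{Talagrand} and Fan, Grama and Liu~\cite{FGL} found the factor missing from the exponential bounds, under boundedness or Bernstein's condition.

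Our main result has no truncation level to choose and needs only second moments. Roughly speaking, it says that $\Delta_n(x)$ is at most $1+o(1)$ times the error of the normal approximation for a Poisson law with jumps of size $u$, averaged over the law of $|U|$.

\section{Main results}

Let $\Pi_\lambda$ be a Poisson r.v. with mean $\lambda$. For $x\ge1$ and $0<u\le1+x$ put
\begin{equation}\label{Psi}
\lambda:=\frac1{u^2},\qquad k:=\frac{1+xu}{u^2},\qquad
\Psi(x,u):=\Big(1+\frac1{xu}\Big)\frac{\lambda^ke^{-\lambda}}{\Gamma(k+1)}.
\end{equation}
Set $\Psi(x,0):=\varphi(x)/x$, which is the limit as $u\to0$, and $\Psi(x,u):=\Psi(x,1+x)$ for $u>1+x$. Finally, let
$$
H(x,u):=\Psi(x,u)-\Psi(x,0).
$$
The standardized Poisson r.v. $u(\Pi_\lambda-\lambda)$ has an atom at $x$ exactly when $k$ is an integer, that is, when $u$ is one of the points
$$
u_k(x):=\frac{x+\sqrt{x^2+4k}}{2k},\qquad k\in\N.
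$$
At these points $\Psi(x,u)$ equals $\Prob(u(\Pi_\lambda-\lambda)\ge x)$ up to a factor between $1$ and $1+x^{-2}$; see~\eqref{Mills}.

\begin{theorem}\label{ThMain}
For $x\ge1$ let $A^*(x)$ be the least constant such that
\begin{equation}\label{Main}
\Delta_n(\pm x)\le A^*(x)\,\E H(x,|U|)=A^*(x)\int_0^{1+x}L_n(z)\,\frac{\partial\Psi}{\partial z}(x,z)\,dz
\end{equation}
for all $n$ and all independent centred summands with finite variances. Then
$$
\sup_{x\ge1}A^*(x)<\infty,\qquad \lim_{x\to\infty}A^*(x)=1.
$$
Moreover, with $U_+:=\max\{U,0\}$, uniformly in $n$ and in the summands,
\begin{equation}\label{Tail}
\Prob(S_n\ge xB_n)\le(1+o(1))\,\E\Psi(x,U_+),\qquad x\to\infty.
\end{equation}
\end{theorem}

Table~\ref{Tab}, which follows from Lemma~\ref{LemPsi} and formula~\eqref{Stirling}, compares \eqref{Main} with~\eqref{Bik}. On bounded sets of $x$ the two bounds are of the same order. We do not obtain a numerical value of $\sup A^*(x)$ or a rate in the limit relation.

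\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c||c|c|c|c||}
\hline
&$u=o(x^{-3})$&$u$ fixed&$u=x/s$, $s>1$ fixed&$u\ge x$\\\hline
$\min\{u,1+x\}/(1+x)^3$&$\sim ux^{-3}$&$\sim ux^{-3}$&$\asymp x^{-2}$&$\sim x^{-2}$\\\hline
$H(x,u)$&$\sim ux^2\varphi(x)/6$&$x^{-(1+o(1))x/u}$&$\asymp x^{-2s}$&$\sim x^{-2}$\\\hline
\end{tabular}
\caption{The functions averaged in \eqref{Bik} and in~\eqref{Main}, as $x\to\infty$.}
\label{Tab}
\end{table}

To describe the sense in which~\eqref{Main} is optimal, put
$$
D(x,u):=\sup\{\Delta_n(x)\colon\ n\in\N,\ |X_j|\le uB_n\text{ for all }j\}.
$$
Every kernel satisfies $G(u)\ge D(x,u)$. The function equal to $D(x,u)$ on $(0,u]$ and to $\infty$ elsewhere is a kernel. Thus $D(x,\cdot)$ is the pointwise infimum of all kernels at $x$.

\begin{theorem}\label{ThOpt}
{\rm(i)} As $x\to\infty$, we have $D(x,u_k(x))\sim H(x,u_k(x))$ uniformly in $k\in\N$. This remains true if only i.i.d. summands are allowed in the definition of $D$.

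{\rm(ii)} For every $C>0$ and all sufficiently large $x$, the function $C\cdot D(x,\cdot)$ is not a kernel at $x$.
\end{theorem}

So the single kernel $A^*(x)H(x,\cdot)$ is asymptotically least at all the points $u_k(x)$ simultaneously. By part~(ii), no choice of kernels is least at all $u$, even up to an absolute factor. Theorem~\ref{ThMain} also sharpens the constant in~\eqref{Bik} for large $|x|$, with no restriction on the Lyapounov fraction.

\begin{corollary}\label{Cor}
The least constant with which \eqref{Bik}, or \eqref{Pet} for all $g\in\mathcal G$, holds at a given point $x$ tends to $1$ as $|x|\to\infty$.
\end{corollary}

The next theorem answers the second question.

\begin{theorem}\label{ThClass}
Let $g\colon(0,\infty)\to(0,\infty)$ be non-decreasing. Inequality~\eqref{Pet} holds for all $x$, $n$ and all summands, with some constant $A_g$ in place of $A$, if and only if
\begin{equation}\label{Cond}
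\inf_{0<u\le1}\frac{g(u)}u>0\qquad\text{and}\qquad
\sup_{u\ge1,\ 0\le w\le u}\frac{g(u+w)}{(1+w^2)g(u)}<\infty.
\end{equation}
These conditions are necessary already in the i.i.d. case.
\end{theorem}

Functions in $\mathcal G$ grow at most linearly, whereas~\eqref{Cond} allows growth faster than any power. For example, let $c>0$, $g(u)=u$ for $u\le1$, and $g(u)=u^{c\log_2u}$ for $u\ge1$. Then $g(u+w)/g(u)\asymp u^{2c\log_2(1+w/u)}$ for $u\ge1$, $0\le w\le u$. Considering the ranges $w\le\sqrt u$, $\sqrt u<w<u/3$ and $w\ge u/3$, one sees that~\eqref{Cond} holds exactly when $c\le1$.

Our last result uses the exact limit of $A^*(x)$.

\begin{theorem}\label{ThOsi}
The least constant $C_r$ in~\eqref{Osi}, both in the general and in the i.i.d. case, satisfies
$$
C_r\sim\max_{k\in\N}\frac{k^r}{e\,k!},\qquad r\to\infty.
$$
\end{theorem}

For integer $r$, the right-hand side is the largest term of Dobi\'nski's series for the $r$th Bell number.

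\section{Proofs}

\subsection{Notation and properties of the kernel}

We assume that $B_n=1$ and write $S$, $\Psi(u)$, $H(u)$ for $S_n$, $\Psi(x,u)$, $H(x,u)$. Since $X_j$ may be replaced by $-X_j$, an upper bound for $\Delta_n(\pm x)$ follows from upper bounds for
$$
\Prob(S\ge x)-\oPhi(x)\qquad\text{and}\qquad\oPhi(x)-\Prob(S>x).
$$
Except in Section~\ref{SecOsi}, asymptotic notation refers to an arbitrary sequence of points $x\to\infty$, each with its own $n$ and its own summands. A bound valid along every such sequence is uniform, and in proving it we may pass to subsequences. A quantity is \emph{negligible} if it is $O(x^{-N})$ for every $N$.

Let $Q(w,u)$ be the supremum of $\Prob(\sum Y_j\ge w)$ over finite families of independent r.v.'s with $Y_j\le u$, $\E Y_j\le0$ and $\sum\E Y_j^2\le1$. Cantelli's inequality and the Bennett--Hoeffding inequality (see~\cite{Bennett,Pinelis2009}) give
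\begin{equation}\label{Q}
Q(w,u)\le\frac1{1+w^2},\qquad Q(w,u)\le\Big(\frac e{wu}\Big)^{w/u},\qquad w,u>0.
\end{equation}

Recall that $\Gamma(k+1)=\sqrt{2\pi k}\,(k/e)^ke^{\mu(k)}$ for $k>0$, where $\mu(\infty)=0$ and $0<-\mu'(k)<1/(12k^2)$. Hence for $x\ge1$ and $0\le u\le1+x$, with $k=k(u)$ from~\eqref{Psi},
\begin{equation}\label{Stirling}
\Psi(u)=\frac{\sqrt{1+xu}}{x\sqrt{2\pi}}\,e^{-I(u)-\mu(k)},\qquad
I(u):=\int_0^x\frac{x-s}{1+su}\,ds=\frac{(1+xu)\log(1+xu)-xu}{u^2}.
\end{equation}
Here and below, values at zero are defined by continuity. Put $\ell(u):=\log(\Psi(u)/\Psi(0))$ for $u\ge0$. On $[0,1+x]$ we have $\ell=I(0)-I+R$, where $R(u):=\frac12\log(1+xu)-\mu(k(u))$. Also,
$$
\gamma(u):=-I'(u)=\int_0^x\frac{s(x-s)}{(1+su)^2}\,ds=\frac{(2+xu)\log(1+xu)-2xu}{u^3}.
$$
Since $0\le\frac d{du}\mu(k(u))\le\frac{u(2+xu)}{12(1+xu)^2}\le\frac x{2(1+xu)}$ on this interval,
\begin{equation}\label{R}
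0\le R'(u)\le\frac x{2(1+xu)}.
\end{equation}
In particular, $\Psi$ is continuous and strictly increasing on $[0,1+x]$.

\begin{lemma}\label{LemPsi}
{\rm(a)} For $x\ge1$ and $0\le u\le1+x$,
$$
\frac{x^3u}{6(1+xu)}\le\ell(u)\le\Big(\frac{x^3}6+\frac x2\Big)u,\qquad \Psi(1)\le(e/x)^x.
$$

{\rm(b)} For fixed $\eps>0$, uniformly in $\eps x\le u\le1+x$,
$$
\Psi(u)\sim\frac{s^{2s}}{\Gamma(s+1)}\,x^{-2s},\qquad s:=x/u.
$$
In particular, $\Psi(u)\sim x^{-2}$ uniformly in $u\ge x-\sqrt x$.

{\rm(c)} For large $x$, the function $\Psi(u)/u$ increases on $[1/2,1+x]$, and $H(u)\le u\Psi(1)$ on $[0,1]$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{Stirling}, \eqref{R} and the identity $I(0)-I(u)=u\int_0^x\frac{s(x-s)}{1+su}ds$. Part~(b) follows from~\eqref{Psi}, because $k=s+\lambda$ and $\lambda\to0$.

For (c), let $1/2\le u\le1+x$. Then $u\ell'(u)\ge u\gamma(u)\ge\frac xu(\log(1+xu)-2)>1$ for large $x$. This proves the monotonicity, and hence the bound on $[1/2,1]$. The same estimate gives $\ell(1)-\ell(1/2)\ge3\log x$. For $u\le1/2$ we therefore have $H(u)\le\ell(u)\Psi(u)\le x^3u\Psi(1/2)\le u\Psi(1)$.
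\end{proof}

Let $0\le v\le x/24$. The exponential tilt suited to a Poisson law with jumps of size $v$ is described by
\begin{equation}\label{par}
\begin{gathered}
a:=\log(1+xv),\qquad t:=\frac av,\qquad m:=\frac{x^2}{1+xv},\\
\kappa(u):=\frac{e^{tu}-1-tu}{u^2}=\int_0^t(t-s)e^{su}ds,\qquad q:=\frac{\kappa'(v)}t.
\end{gathered}
\end{equation}
For $v=0$ this means $t=x$, $m=x^2$, $q=x^2/6$. The next lemma is the key step. It shows that the increment of the cumulant function $\kappa$ is dominated by the relative increment of $\Psi$, and this is what allows averaging over $U$.

\begin{lemma}\label{LemTan}
Let $v=o(x)$. Then $m\to\infty$ and
\begin{equation}\label{basic}
\Psi(v)\sim\frac{e^{\kappa(v)-tx}}{\sqrt{2\pi m}},\qquad \frac m6\le q\le\kappa(v),\qquad t^2\le m,\qquad \frac1t\le v+\frac1x.
\end{equation}
With $z:=t(u-v)$, for large $x$ we have
\begin{align}
\kappa(u)-\kappa(v)&\le q(e^z-1),&&u\in\R,\label{T1}\\
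\ell(u)-\ell(v)&\ge2z+q^{1/3}/6,&&u\le x/24,\ z>q^{-2/3},\label{T2}\\
q(e^z-1)&\le\Psi(u)/\Psi(v)-1+o(1),&&\text{uniformly in }0\le u\le x/24.\label{T3}
\end{align}
\end{lemma}

\begin{proof}
Clearly $m\to\infty$ and $k(v)\to\infty$. Direct calculation gives $\kappa(v)-tx=-I(v)$ and $\kappa'(v)=\gamma(v)$. So the first relation in~\eqref{basic} follows from~\eqref{Stirling}. The next two follow by comparing the series
$$
v^2q=\sum_{i\ge2}\frac{i-1}{i+1}\,\frac{a^i}{i!},\qquad v^2\kappa(v)=\sum_{i\ge2}\frac{a^i}{i!},\qquad v^2m=2(\cosh a-1),\qquad v^2t^2=a^2.
$$
The last one says that $\theta:=x/(t(1+xv))=(1-e^{-a})/a$ is at most $1$.

The integral form of $\kappa$ shows that $\kappa'(u)\le\kappa'(v)e^z$ for $u\ge v$, with the reverse inequality for $u\le v$. Integration gives~\eqref{T1}.

Now let $0\le u\le x/24$ and $\rho:=\ell(u)-\ell(v)$. Note that $(1+xu)/(1+xv)=1+\theta z$. For $0\le s\le x$ the ratio $(1+su)/(1+sv)$ lies between $1$ and $1+\theta z$. Hence, for either sign of $z$,
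$$
I(v)-I(u)=(u-v)\int_0^x\frac{s(x-s)\,ds}{(1+su)(1+sv)}\ge\frac{qz}{1+\theta z}.
$$
Together with~\eqref{R} this yields
$$
\rho\ge\frac{qz}{1+\theta z}+\frac12\min\{0,\log(1+\theta z)\}.
$$

Suppose that $z>q^{-2/3}$. Since $\theta z\le xu/(1+xv)\le m/24\le q/4$, we have $\rho\ge3z$ once $q\ge12$. Also $\rho\ge qz/(1+z)\ge q^{1/3}/2$. These two bounds give~\eqref{T2}. Then $e^\rho\ge qe^z$ for large $x$, and~\eqref{T3} follows. If $|z|\le q^{-2/3}$, then
$$
q(e^z-1)\le qz+O(q^{-1/3})\le\rho+O(q^{-1/3})\le e^\rho-1+o(1).
$$
If $z<-q^{-2/3}$, the left-hand side of~\eqref{T3} is less than $-1$ for large $x$.
\end{proof}

\subsection{Truncated sums}

For a level $y\ge1$, which may depend on $x$, put $\oX_j:=X_j\I(X_j\le y)$ and $\oS:=\sum\oX_j$. Then $\oS\le S$ and $\E\oX_j\le0$. As in~\cite{Nagaev,Talagrand}, we use Cram\'er's conjugate distributions. Given $t>0$, let $M_j:=\E e^{t\oX_j}$, let $\xi_j$ be independent r.v.'s with laws $M_j^{-1}e^{tu}\Prob(\oX_j\in du)$, and let $T:=\sum\xi_j$. Then
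\begin{equation}\label{tilt}
\Prob(\oS\ge x)=e^{-tx}\prod_jM_j\cdot\E f(t(T-x)),\qquad f(s):=e^{-s}\I(s\ge0).
\end{equation}
The same formula with $\I(s>0)$ gives $\Prob(\oS>x)$.

We also need the majorant of Graham and Vaaler~\cite{GV}, in rescaled form: for all $t,b>0$ there is a continuous integrable function $F$, whose Fourier transform $\int e^{-i\omega s}F(s)\,ds$ vanishes for $|\omega|\ge2\pi/b$, such that
\begin{equation}\label{GV}
F(s)\ge f(ts),\quad s\in\R,\qquad \int_\R F(s)\,ds=\frac b{1-e^{-tb}}.
\end{equation}

\begin{lemma}\label{LemUp}
Let $1\le y\le x/24$ and $V:=U\I(0<U\le y)$. If $\E\Psi(V)$ is negligible, then
$$
\Prob(\oS\ge x)\le(1+o(1))\,\E\Psi(V).
$$
\end{lemma}

\begin{proof}
Define $v\in[0,y]$ by $\Psi(v)=\E\Psi(V)$. By Lemma~\ref{LemPsi}(b), $v=o(x)$. We use the parameters~\eqref{par}.

\emph{Step 1: the exponent.} Let $W:=e^{t(U-v)}\I(U\le y)$, so that $W\le e^{t(V-v)}$. By~\eqref{T3} and the choice of $v$,
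\begin{equation}\label{W}
q\,\E(W-1)\le o(1),\qquad q\,\E(W-1)_+\le1+o(1).
\end{equation}
We have $M_j\le1+\alpha_j$, where $\alpha_j:=\E X_j^2\kappa(X_j)\I(X_j\le y)$. By~\eqref{T1} and the bound $q\le\kappa(v)$,
$$
\sum_j\alpha_j-\kappa(v)=\E\kappa(U)\I(U\le y)-\kappa(v)\le q\,\E(W-1).
$$
Therefore
\begin{equation}\label{deficit}
\delta:=\kappa(v)-\sum_j\log M_j\ge q\,\E(1-W)+\sum_j\big(\alpha_j-\log(1+\alpha_j)\big)\ge-o(1).
\end{equation}
By \eqref{tilt} and~\eqref{basic}, it remains to show that
$$
e^{-\delta}\,\E f(t(T-x))\le\frac{1+o(1)}{\sqrt{2\pi m}}.
$$
This is clear if $\delta\ge\log m$, so assume that $\delta<\log m$. Then \eqref{W} and~\eqref{deficit} give
\begin{equation}\label{stab}
\E|W-1|=O\Big(\frac{\log m}m\Big),\qquad\sum_j\big(\alpha_j-\log(1+\alpha_j)\big)=O(\log m).
\end{equation}

\emph{Step 2: the variance after tilting.} Fix $0<\eta<1/20$ and put
$$
J_0:=\{u\le y\colon|tu-a|\le\eta\},\qquad J_1:=\{u\le y\colon-\eta\le tu\le a+\eta\},\qquad d:=v+2\eta/t.
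$$
Let $\tau_j:=\E X_j^2\I(X_j\notin J_0)$. By~\eqref{stab}, $\sum\tau_j=\Prob(U\notin J_0)\to0$. We have $J_0\subset J_1$, and $|u|>\min\{1,\eta/t\}$ outside $J_1$. Hence $\Prob(X_j\notin J_1)\le m\tau_j/\eta^2$.

Call an index $j$ \emph{good} if $\tau_j\le\sigma_j^2/2$ and $\alpha_j\le\eta$. The first condition alone implies
$$
\alpha_j\ge e^{-\eta}\kappa(v)\sigma_j^2/2\ge m\sigma_j^2/20.
$$
So $m\sigma_j^2\le1$ for good $j$. By~\eqref{stab}, the other indices have total variance at most
$$
2\sum_j\tau_j+\frac{20}m\sum_{j\colon\alpha_j>\eta}\alpha_j=o(1).
$$

Let primes denote independent copies. Let $\Omega_j$ be the event that both $X_j,X_j'$ lie in $J_1$ and at least one of them lies in $J_0$. On $\Omega_j$ we have $|X_j-X_j'|\le d$ and $e^{t(X_j+X_j')}\ge e^{a-2\eta}$. For good $j$, by symmetry,
$$
\tfrac12\E(X_j-X_j')^2\I(\Omega_j^c)\le2\E X_j^2\I(\Omega_j^c)\le2\tau_j+2\sigma_j^2\Prob(X_j'\notin J_1)\le4\tau_j/\eta^2.
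$$
Also $\frac12\E(X_j-X_j')^2=\sigma_j^2$ and $M_j\le e^\eta$. Summing over the good indices, we get for large $x$
\begin{equation}\label{var}
\frac12\sum_j\E(\xi_j-\xi_j')^2\I(|\xi_j-\xi_j'|\le d)\ge(1-o(1))e^{a-4\eta}\ge e^{a-5\eta}.
\end{equation}

\emph{Step 3: the factor in front of the exponential.} Let $\chi$ be the characteristic function of $T$, and $b:=(1+\eta)d$. We have $|\chi(\omega)|\le\exp\{-\frac12\sum_j\E(1-\cos\omega(\xi_j-\xi_j'))\}$. Since $\sin s/s$ decreases on $[0,\pi]$, inequality~\eqref{var} gives
$$
|\chi(\omega)|\le\exp\Big\{-\frac{e^{a-5\eta}\omega^2}2\Big(\frac{\sin(\omega d/2)}{\omega d/2}\Big)^2\Big\},\qquad|\omega|\le2\pi/b.
$$
On this range the squared ratio is bounded below by a positive number depending only on $\eta$. By~\eqref{basic}, $d\le2v+1/x$, so $d^2e^{-a}\to0$. After rescaling $\omega$, dominated convergence yields
$$
\frac1{2\pi}\int_{|\omega|\le2\pi/b}|\chi(\omega)|\,d\omega\le\frac{1+o(1)}{\sqrt{2\pi e^{a-5\eta}}}.
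$$

The function $h(s):=s/(1-e^{-s})$ satisfies $0\le h'\le1$ and $h(s)\ge\max\{1,s\}$ for $s\ge0$. As $tb\le a+\eta(a+3)$, the integral in~\eqref{GV} is
$$
h(tb)/t\le(1+4\eta)h(a)/t=(1+4\eta)e^a/x.
$$
Since $F\ge0$, this number bounds the modulus of the Fourier transform of $F$. By Fourier inversion,
$$
\E f(t(T-x))\le\E F(T-x)\le\frac{(1+4\eta)e^{5\eta/2}+o(1)}{\sqrt{2\pi m}}.
$$
As $\eta$ is arbitrary and $\delta\ge-o(1)$, the lemma follows.
\end{proof}

When $\E\Psi(|U|)$ is close to $\Psi(0)$, we need an error term proportional to their difference, however small it is.

\begin{lemma}\label{LemCr}
Let $1\le y\le x/24$, $\zeta:=(x^2/6)^{-2/3}$, $u_*:=\zeta/x$, and
$$
\beta:=\frac{\E H(\min\{|U|,y\})}{\Psi(0)},\qquad\beta_0:=\frac{\E H(|U|)\I(|U|\le y)}{\Psi(0)},\qquad\vartheta:=\frac{x^3}6\,\E U\I(|U|\le u_*).
$$
If $\beta\le1$, then $|\vartheta|\le(1+\zeta)\beta_0$, and both $\Prob(\oS\ge x)$ and $\Prob(\oS>x)$ have the form $\oPhi(x)e^{\vartheta+o(\beta)}$.
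\end{lemma}

\begin{proof}
Put
$$
c_j:=\E|X_j|^3\I(|X_j|\le u_*),\qquad \tau_j:=\E X_j^2e^{2x\min\{|X_j|,y\}}\I(|X_j|>u_*).
$$
Recall that $H/\Psi(0)=e^\ell-1$. Lemma~\ref{LemPsi}(a) gives $\frac{x^3}6\sum c_j\le(1+\zeta)\beta_0$, which proves the bound on $\vartheta$. Inequality~\eqref{T2} with $v=0$ shows that $\beta^{-1}\sum\tau_j$ is negligible. Since $\sigma_j^2\le u_*^2+\tau_j$ and $\sigma_j^4\le2u_*c_j+2\tau_j^2$, we get
$$
x^2\max_j\sigma_j^2\to0,\qquad x^4\sum_j\sigma_j^4=o(\beta).
$$

Take $t=x$ in~\eqref{tilt}. Taylor's formula and the equality $\E X_j=0$ give, with absolute constants,
\begin{align*}
M_j&=1+\tfrac12x^2\sigma_j^2+\tfrac16x^3\E X_j^3\I(|X_j|\le u_*)+O(\zeta x^3c_j+x^2\tau_j),\\
\E\oX_je^{x\oX_j}&=x\sigma_j^2+O(x^2c_j+x\tau_j),\\
\E\oX_j^2e^{x\oX_j}&=\sigma_j^2+O(xc_j+\tau_j),\qquad \E|\oX_j|^3e^{x\oX_j}=O(c_j+\tau_j).
\end{align*}
As $xc_j\le\zeta\sigma_j^2$, we have $M_j-1=O(x^2\sigma_j^2+x^2\tau_j)$, so $\sum(M_j-1)^2=o(\beta)$. It follows that
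$$
\sum_j\log M_j=\frac{x^2}2+\vartheta+o(\beta),
$$
$$
\E T=x+O(\beta/x),\qquad\operatorname{Var}T=1+O(\beta/x^2),\qquad\sum_j\E|\xi_j|^3=O(\beta/x^3).
$$

The function $f$ has total variation $2$. By the Berry--Esseen inequality, replacing $T-x$ by a normal r.v. with the same mean and variance changes $\E f(x(T-x))$ by $O(\beta/x^3)$. The density of this normal r.v. differs from $\varphi$ by $O(\beta/x)$ uniformly, and $\int f(xs)\,ds=1/x$. Hence
$$
\E f(x(T-x))=\int_0^\infty e^{-xs}\varphi(s)\,ds+O(\beta/x^2)=e^{x^2/2}\,\oPhi(x)\big(1+O(\beta/x)\big).
$$
The same holds with $\I(s>0)$ in the definition of $f$. Substitution into~\eqref{tilt} completes the proof.
\end{proof}

\subsection{Large summands}

Put $\Lambda:=\E\Psi(U_+)$. We use repeatedly that $\sum_j\Prob(X_j\in du)=u^{-2}\Prob(U\in du)$ for $u\ne0$.

\begin{lemma}\label{LemOne}
If $\Lambda$ is negligible and $y=x/24$, then
$$
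\Prob(S\ge x)\le\Prob(\oS\ge x)+(1+o(1))\,\E H(U)\I(U>y).
$$
\end{lemma}

\begin{proof}
Let $p(w):=\max_j\Prob(S-X_j\ge w)$. Then
$$
\Prob(S\ge x)-\Prob(\oS\ge x)\le\sum_j\Prob(X_j>y,\ S\ge x)\le\E U^{-2}p(x-U)\I(U>y).
$$
By Lemma~\ref{LemPsi}(b), $H(u)\sim\Psi(u)$ uniformly in $u>y$. So it suffices to show that $u^{-2}p(x-u)\le(1+o(1))\Psi(u)$ uniformly in $u>y$.

For fixed $\eps\in(0,1)$, the probability $\Prob(U>\eps x)\le\Lambda/\Psi(\eps x)$ is negligible. By~\eqref{Q},
$$
p(x/4)\le(\eps x)^{-2}\Prob(U>\eps x)+Q(x/4,\eps x)=O(x^{-1/(2\eps)}).
$$
Thus $p(x/4)$ is negligible, which settles the range $y<u\le3x/4$. For $3x/4<u<x-\sqrt x$, Chebyshev's inequality gives $u^{-2}p(x-u)=O(x^{-3})$, while $\Psi(u)\ge\Psi(3x/4)\asymp x^{-8/3}$. For $u\ge x-\sqrt x$, use $p\le1$ and $\Psi(u)\sim x^{-2}$.
\end{proof}

\begin{lemma}\label{LemPoly}
If $\Lambda\ge x^{-N}$ for a fixed $N\in\N$, then $\Prob(S\ge x)\le(1+o(1))\Lambda$.
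\end{lemma}

\begin{proof}
Take $y:=x/\log x$ and $\eta:=(\log x)^{-2/3}$. Let $p(w)$ now be the maximum of $\Prob(\sum_{j\in J}\oX_j\ge w)$ over all sets of indices $J$. By~\eqref{Q}, $p(\eta x)$ is negligible. The probability that more than $N$ summands exceed $y$ is at most $y^{-2N-2}=o(\Lambda)$. Decomposing according to the set of summands exceeding $y$, we get
\begin{equation}\label{decomp}
\Prob(S\ge x)\le o(\Lambda)+\sum_{i=1}^N\frac1{i!}\,\E\,\frac{p(x-U_1-\cdots-U_i)}{U_1^2\cdots U_i^2}\,\I\big(\min_{l\le i}U_l>y\big),
\end{equation}
where $U_1,U_2,\ldots$ are independent copies of $U$. Fix $i$ and split the expectation into three parts.

The part where $\sum U_l<(1-\eta)x$ is negligible.

Consider the part where $\max U_l>(1+\eta)x/i$. For $i=1$ it is at most $(1+o(1))\E\Psi(U)\I(U\in E_0)$, where $E_0:=((1+\eta)x,\infty)$. For $i\ge2$, Markov's inequality and Lemma~\ref{LemPsi}(b) bound it by
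$$
\frac{i\,y^{-2i}\Lambda}{\Psi((1+\eta)x/i)}=O\big((\log x)^{2i}x^{-\eta}\Lambda\big)=o(\Lambda).
$$

In the remaining part, all $U_l$ lie in $E_i:=[x/i-2\eta x,\ (1+\eta)x/i]$. Let $t:=2i\log x/x$. Then $ty=2i$, so for all real $w$
$$
p(w)\le\exp\{-tw+t^2e^{ty}/2\}=(1+o(1))e^{-tw}.
$$
By convexity, $e^{t(\sum U_l-x)}\le\frac1i\sum_le^{t(iU_l-x)}$. For $u\in E_i$ we have $i-x/u=i(iu-x)/x+O(\eta^2)$. Since $\eta^2\log x\to0$, Lemma~\ref{LemPsi}(b) gives
$$
\Psi(u)\sim\frac1{i!}\Big(\frac ix\Big)^{2i}e^{t(iu-x)}\qquad\text{uniformly in }u\in E_i.
$$
Also $U_1^2\cdots U_i^2\sim(x/i)^{2i}$ here. Thus this part contributes at most $(1+o(1))\E\Psi(U)\I(U\in E_i)$ to~\eqref{decomp}. The sets $E_0,\ldots,E_N$ are disjoint for large $x$, and summation completes the proof.
\end{proof}

The last lemma is needed only for Theorems \ref{ThOpt}(ii) and~\ref{ThClass}.

\begin{lemma}\label{LemQ}
For every integer $i\ge0$ there is a constant $b_i$ such that
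$$
Q(iu+w,u)\le\frac{b_i}{u^{2i}(1+w^2)},\qquad u\ge1,\quad0\le w\le u.
$$
\end{lemma}

\begin{proof}
For $i=0$ use~\eqref{Q}. For $i\ge1$, either all summands are at most $u/2$ or one of them lies in $(u/2,u]$. Hence
$$
Q(iu+w,u)\le Q(iu,u/2)+4u^{-2}Q((i-1)u+w,u).
$$
By~\eqref{Q} the first term is at most $(2e/i)^{2i}u^{-4i}$, and $u^{2i}\ge(1+w^2)/2$. The claim follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{ThMain}}

After passing to a subsequence, either $\Lambda\ge x^{-N}$ for some fixed $N$, or $\Lambda$ is negligible. In the first case~\eqref{Tail} is Lemma~\ref{LemPoly}. In the second it follows from Lemmas \ref{LemUp} and~\ref{LemOne} with $y=x/24$, because
$$
\E\Psi(V)+\E H(U)\I(U>y)=\Lambda.
$$

Now put $Z:=\E H(|U|)/\Psi(0)$ and keep $y=x/24$. We have $\beta_0\le\beta\le Z$, $\Lambda\le(1+Z)\Psi(0)$, and $\oPhi(x)\le\Psi(0)\sim\oPhi(x)$. The bound
$$
\oPhi(x)-\Prob(S>x)\le(1+o(1))Z\Psi(0)
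$$
is trivial if $Z\ge1$. If $Z<1$, it follows from Lemma~\ref{LemCr} and the inequality $S\ge\oS$.

The bound
$$
\Prob(S\ge x)-\oPhi(x)\le(1+o(1))Z\Psi(0)
$$
follows from~\eqref{Tail} if $Z$ is bounded away from zero. If $Z\to0$, then $\Lambda$ is negligible. Lemmas \ref{LemCr} and~\ref{LemOne} then bound the left-hand side by
$$
(\beta_0+o(Z))\Psi(0)+(1+o(1))\,\E H(U)\I(U>y)\le(1+o(1))Z\Psi(0).
$$

Thus $\limsup_{x\to\infty}A^*(x)\le1$, and $A^*(x)\le2$ for all $x$ beyond some $x_0$. For $1\le x\le x_0$, Lemma~\ref{LemPsi}(a) gives $H(u)\ge\Psi(0)\ell(u)\ge c\min\{u,1+x\}$ with $c=c(x_0)>0$. So $A^*$ is bounded on this interval by~\eqref{Bik}. Finally, $A^*(x)\ge D(x,u)/H(u)$ for all $u>0$, and the lower bound in Theorem~\ref{ThOpt}(i), proved next, gives $\liminf A^*(x)\ge1$. \qed

\subsection{Proofs of Theorem~\ref{ThOpt} and Corollary~\ref{Cor}}

(i) We have already shown that $D(x,u)\le(1+o(1))H(u)$. For the lower bound, let $u=u_k(x)$, $\lambda=u^{-2}$, $n\ge\lambda$, and take i.i.d. summands with
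\begin{equation}\label{ex}
\Prob(X_j=u)=\frac1{1+nu^2}=1-\Prob\Big(X_j=-\frac1{nu}\Big).
\end{equation}
They are centred, $B_n=1$, and $|X_j|\le u$. If at least $k$ of them equal $u$, then $S\ge ku-1/u=x$. By Poisson's theorem, for fixed $x$ and $k$,
\begin{equation}\label{Pois}
\liminf_{n\to\infty}\Delta_n(x)\ge\Prob(\Pi_\lambda\ge k)-\oPhi(x).
\end{equation}
Next,
$$
x\Psi(u)=uk\,\Prob(\Pi_\lambda=k)=u\,\E(\Pi_\lambda-\lambda)\I(\Pi_\lambda\ge k)=x\Prob(\Pi_\lambda\ge k)+u\,\E(\Pi_\lambda-k)_+.
$$
Since $\Prob(\Pi_\lambda\ge k+i)\le(\lambda/k)^i\Prob(\Pi_\lambda\ge k)$, the last term is at most $x^{-1}\Prob(\Pi_\lambda\ge k)$. Hence
\begin{equation}\label{Mills}
\Prob(\Pi_\lambda\ge k)\le\Psi(u)\le(1+x^{-2})\Prob(\Pi_\lambda\ge k).
\end{equation}

Now let $x\to\infty$, with $k$ depending on $x$ arbitrarily. If $x^3u$ is bounded away from zero, then so is $\ell(u)$, and $\Psi(u)=O(H(u))$. By~\eqref{Mills}, the right-hand side of~\eqref{Pois} is at least $H(u)-x^{-2}\Psi(u)\sim H(u)$.

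If $x^3u\to0$, choose $n$ so that $nu^2\to\infty$, and apply Lemma~\ref{LemCr} with $y=1$ to~\eqref{ex}. Here $S=\oS$, $\vartheta\sim x^3u/6$ and $\beta\le e^{\ell(u)}-1\sim x^3u/6$. So $\Delta_n(x)\sim\oPhi(x)x^3u/6\sim H(u)$.

\smallskip
(ii) Fix an integer $k>\max\{eC,1\}$. Define $u$ by $x=ku+\sqrt u$, and put $u':=u+2\sqrt u$. By Lemma~\ref{LemQ}, Theorem~\ref{ThMain} and Lemma~\ref{LemPsi}(b),
$$
D(x,u)\le Q(x,u)+\oPhi(x)=o(u^{-2k}),\qquad D(x,u')\le(1+o(1))\frac{u^{-2k}}{k!}.
$$
Let $X_1$ be a centred two-point r.v. with variance $1/k$ and upper atom $u'$. Let $X_2,\ldots,X_n$ be i.i.d. centred two-point r.v.'s with upper atom $u$ and total variance $1-1/k$, where $n\to\infty$ together with $x$. Then $|U|\le u'$ and $\Prob(|U|>u)\le1/k$, so
$$
\E D(x,|U|)\le\Big(\frac1k+o(1)\Big)\frac{u^{-2k}}{k!}.
$$
On the other hand, $S\ge x$ whenever $X_1=u'$ and exactly $k-1$ other summands equal $u$. Therefore
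$$
\Delta_n(x)\ge\frac{1+o(1)}{ku^2}\cdot\frac{((1-1/k)u^{-2})^{k-1}}{(k-1)!}\ge\Big(\frac1e+o(1)\Big)\frac{u^{-2k}}{k!}.
$$
As $C/k<1/e$, inequality~\eqref{kernel} fails for $G=C\cdot D(x,\cdot)$ and all large $x$. \qed

\medskip
To prove Corollary~\ref{Cor}, note that by Lemma~\ref{LemPsi}(b),(c), uniformly in $u>0$,
$$
H(u)\le\frac{\Psi(1+x)}{1+x}\min\{u,1+x\}=(1+o(1))\frac{\min\{u,1+x\}}{(1+x)^3}.
$$
The two sides are asymptotically equal at $u=u_1(x)\in(x,1+x)$. Theorems \ref{ThMain} and~\ref{ThOpt}(i) now give the claim for~\eqref{Bik}. The least constants in \eqref{Bik} and~\eqref{Pet} coincide, because every $g\in\mathcal G$ satisfies $g(u)/g(1+x)\ge\min\{u/(1+x),1\}$, with equality for Bikelis' function (see~\cite{Shevtsova}). \qed

\subsection{Proof of Theorem~\ref{ThClass}}

\emph{Necessity.} For even $n$ and symmetric summands $X_j=\pm n^{-1/2}$, we have $\Delta_n(0)=\frac12\Prob(S=0)\asymp n^{-1/2}$. So~\eqref{Pet} implies $g(n^{-1/2})\ge cn^{-1/2}$ with some $c>0$. By monotonicity this gives the first condition in~\eqref{Cond}.

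By monotonicity again, it suffices to check the second condition for large $u$ and $1\le w\le u$. Take the two centred two-point laws with variance $1/2$ and upper atoms $u$ and $w$. Let $X_1,X_2$ be i.i.d. with the equal mixture of these laws. Then $|U|\le u$, and for $x=u+w$
$$
\Prob(S\ge x)\ge\frac1{4(1+2u^2)(1+2w^2)}.
$$
For large $u$, $\oPhi(x)$ is less than half of this bound. Hence~\eqref{Pet} gives
$$
g(u+w)\le g(1+x)\le32A_g(1+w^2)g(u).
$$

\emph{Sufficiency.} Constants below may depend on $g$. Let $C\ge1$ be the supremum in~\eqref{Cond}. Since $\min\{u,1\}=O(g(u))$, bounded values of $x$ are covered by~\eqref{Bik}. Let $x\to\infty$. We have $g(1+x)\le2Cg(x)$ and
\begin{equation}\label{dbl}
g(2u)\le2Cu^2g(u),\qquad u\ge1.
\end{equation}
In particular, $g(x)\le e^{O(\log^2x)}$.

Truncate at $y=1$. Use Lemma~\ref{LemCr} if $\beta\le1$, and Lemma~\ref{LemUp} if $\beta>1$; the latter applies because $\Psi(1)$ is negligible. In both cases, $\Prob(\oS\ge x)-\oPhi(x)$ and $\oPhi(x)-\Prob(\oS>x)$ are at most $O(\beta\Psi(0))$. By Lemma~\ref{LemPsi}(a),(c),
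$$
\beta\Psi(0)\le(e/x)^x\,\E\min\{|U|,1\}=O\Big(\frac{\E g(|U|)}{x^2g(x)}\Big).
$$
(The estimate of~\cite{Pinelis2011} would also suffice at this step.) Conditioning on a largest summand gives
$$
\Prob(S\ge x)-\Prob(\oS\ge x)\le\E U^{-2}Q(x-U,U)\I(U>1).
$$
So it remains to prove that, uniformly in $u>1$,
\begin{equation}\label{need}
\frac{x^2}{u^2}\cdot\frac{g(x)}{g(u)}\cdot Q(x-u,u)=O(1).
\end{equation}

This is obvious for $u\ge x$. Otherwise write $x=iu+w$ with $i\in\N$ and $0\le w<u$. If $i\le64$, repeated use of~\eqref{Cond} gives
$$
g(x)\le C(1+w^2)(2Cu^2)^{i-1}g(u),
$$
and~\eqref{need} follows from Lemma~\ref{LemQ}. If $i>64$ and $x$ is large, then~\eqref{Q} gives $Q(x-u,u)\le(2e/x)^{i-1}\le x^{-i/2}$. Applying~\eqref{dbl} $\lfloor\log_2i\rfloor+1$ times gives $g(x)/g(u)\le x^{3\log_2i+3}$. Since $3\log_2i+5\le i/2$, relation~\eqref{need} holds in this case too. \qed

\subsection{Proof of Theorem~\ref{ThOsi}}\label{SecOsi}

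Here all limits are taken as $r\to\infty$. Put $T_r:=\max_{k\in\N}k^r/(e\,k!)$. The function $r\log k-\log\Gamma(k+1)$ is concave in $k>0$, and its maximum point is asymptotic to $r/\log r$. Its second derivative tends to zero uniformly within distance $1$ of that point. Therefore
\begin{equation}\label{Tr}
T_r\sim\sup_{k>0}\frac{k^r}{e\,\Gamma(k+1)},\qquad\log T_r\sim r\log r.
\end{equation}

\emph{Lower bound.} Let $k\sim r/\log r$ be an integer attaining $T_r$. Put $u:=\exp(\sqrt{\log r}/r)$ and $x:=ku-1/u$, so that $u=u_k(x)$ and $1+x\ge ku$. Then $u^k\to1$ and $u^r\to\infty$. For the i.i.d. summands~\eqref{ex} we have $L_{3,n}+L_{r,n}\le u+u^{r-2}\sim u^r$. The right-hand side of~\eqref{Pois} is at least
$$
\frac{u^{-2k}}{e\,k!}-e^{-(k-1)^2/2}\sim\frac1{e\,k!}.
$$
Hence $C_r\ge(1+o(1))T_r$.

\emph{Upper bound.} Fix $\eps\in(0,1)$. Choose $x_0\ge1/\eps$, independent of $r$, so that for $x\ge x_0$ the conclusions of Lemma~\ref{LemPsi}(c) hold, $A^*(x)\le1+\eps$, and $(1+x)^2\Psi(1+x)\le2$. For $|x|\le x_0$, the Berry--Esseen inequality gives~\eqref{Osi} with a constant $O((1+x_0)^r)=o(T_r)$.

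For $x>x_0$, Theorem~\ref{ThMain} and Lemma~\ref{LemPsi}(c) give~\eqref{Osi} at the points $\pm x$ with the constant
$$
(1+\eps)\sup_{1\le u\le1+x}Y(u),\qquad Y(u):=\Big(\frac{1+x}u\Big)^ru^2\Psi(u).
$$
Let $s:=1/u\in(0,1]$ and let $k=k(u)$ be as in~\eqref{Psi}. Then $(1+x)/u=k+s(1-s)$. If $k\le\sqrt r$, then $Y(u)\le2(\sqrt r+1)^r=o(T_r)$. If $k>\sqrt r\ge4$, then
\begin{align*}
Y(u)&\le(1+\eps)\frac{k^r}{e\,\Gamma(k+1)}\Big(1+\frac{s(1-s)}k\Big)^rs^{2k-2}e^{1-s^2}\\
&\le(1+\eps)\frac{k^r}{e\,\Gamma(k+1)}\exp\Big\{(1-s)\Big(\frac rk-2k+4\Big)\Big\}\le(1+\eps)\frac{k^r}{e\,\Gamma(k+1)}.
\end{align*}
By~\eqref{Tr}, $\limsup C_r/T_r\le(1+\eps)^2$. Since $\eps$ is arbitrary, the theorem is proved. \qed

\end{document}
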